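# Smoothing Impulse Response Functions with an Unknown Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** I ask how much must be known about the covariance matrix of an unbiased impulse response estimate for some function of that estimate to have uniformly lower mean squared error. With $n\ge3$ horizons and known bounds on the covariance matrix and third moments, however loose, it suffices to know that two linear combinations of the estimates are uncorrelated. For normal errors whose covariance is an unknown positive combination of given rank-one matrices, this condition is also necessary once the bounds are wide enough. It amounts to the failure of the complement property from phase retrieval. Errors that are stationary across horizons always meet the condition. For normal errors consisting of a known part of high enough effective rank and an unknown stationary part up to $K$ times as large, I give an explicit adaptive smoother that dominates while leaving only $O(\log n\log 2K)$ directions unshrunk. For projection shrinkage with a white known part and $\log n\ll\log K=n^{o(1)}$, the least possible number of such directions is $(4/\pi^2+o(1))\log n\log K$.

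**Keywords:** admissibility, autocorrelation, impulse response function, James-Stein estimator, phase retrieval, shrinkage.

## 1 Introduction

Regression estimates of an impulse response function (IRF), such as the local projections of Jordà (2005), are noisy, and it is tempting to smooth them. Plagborg-Møller (2016) shows that shrinking them towards a polynomial lowers the limiting mean squared error (MSE), provided that the errors are not too correlated across horizons and that their covariance matrix $\Sigma$ is consistently estimated. As that paper notes, the second proviso is a weak point. Autocorrelation-robust variance estimates are unreliable when the data are persistent (Müller, 2014).

In this paper I study what must be known about $\Sigma$ when no estimate of it can be trusted. A benchmark suggests that the answer is "a good deal." Suppose there are $n$ horizons, the errors are normal, and we know only that the eigenvalues of $\Sigma$ lie in $[1,K]$. Then no function of the initial estimate dominates it once $K\ge n-1$.

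My first result is that a single known zero removes this limit. Let $n\ge3$, and suppose two given linear combinations of the estimates are uncorrelated. Then for every finite $K$ one estimator has strictly lower MSE at every IRF and every such $\Sigma$. The result is exact in finite samples. It needs unbiasedness and a bound on third moments, but not normality. The guaranteed gain is very small when $K$ is large.

My second result is a converse for variance component models. Let the errors be normal with $\Sigma=\sum_jc_jv_jv_j'$, where the $v_j$ are known and $c_j\in[1,K]$. The initial estimate can be dominated for every $K$ if and only if the $v_j$ can be split into two groups, neither of which spans $\mathbb R^n$. This is exactly the condition under which a vector cannot be recovered, up to sign, from the magnitudes of its inner products with the $v_j$. It follows that the least number of candidate covariance matrices that can eliminate Stein's paradox is $2n-O(\log n)$. In dimension three it is five.

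My third result shows that the gains can be large under stationarity. Let the errors be normal, with a known component of high enough effective rank and an unknown component that is stationary across horizons and at most $K$ times as large. After changing the projection matrix in Plagborg-Møller's estimator in $O(\log n\log 2K)$ directions, it dominates whatever the autocorrelations are. A blockwise version adapts to the smoothness of the IRF. Within the projection shrinkage class, with a white known component and $\log n\ll\log K=n^{o(1)}$, I find the least number of directions that must be given up, including the constant.

**Literature.** Stein (1956) proved that the usual estimator of three or more normal means is inadmissible, and Brown (1966) extended this to general location problems. With correlated errors, the standard sufficient condition is that the trace of a suitable matrix exceed twice its largest eigenvalue (Bock, 1975; Oman, 1982; Hansen, 2016). Work on unknown $\Sigma$ typically assumes an independent Wishart estimate (Berger, Bock, Brown, Casella & Gleser, 1977; Gleser, 1986; Chételat & Wells, 2012). Other shrinkage estimators of IRFs include those of Barnichon & Brownlees (2019) and Nemtyrev & Boldea (2026).

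The closest earlier work is Brown (1975) and Shinozaki (1980). They study the parallel problem in which the covariance is known but the loss is not, which leads to the same differential inequality. The benchmark above and the case of independent coordinates belong to that line of work, and I do not claim them. In the theory of random walks, Eldan, Nazarov & Peres (2016), answering a question of Peres, Popov & Sousi (2013), show that the trace condition can be met for any $n-1$ matrices by one linear change of coordinates, but not always for $n$. My estimator handles about twice as many matrices. To my knowledge, the role of one zero correlation and the link to phase retrieval are new.

I borrow several tools. The complement property is due to Balan, Casazza & Edidin (2006), and I use topological bounds from Wang & Xu (2019). The differential inequality is a form of the method of Hodges & Lehmann (1951). The stationary smoother is built from the sequences of Slepian (1978), using an eigenvalue bound of Karnik, Romberg & Davenport (2021). Shrinking in dyadic blocks follows Donoho & Johnstone (1995).

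**Outline.** Section 2 describes the setting and the smoother. Section 3 gives the conditions under which a dominating estimator exists. Section 4 quantifies the gains under stationarity. Section 5 lists open questions. Appendix A contains notation and two standard calculations, and Appendix B contains the proofs.

## 2 Overview and examples

I first state the problem and the unstructured benchmark. I then give examples of known zero correlations and define the smoother for stationary errors.

### 2.1 Setting

We observe $\hat\beta=\beta+\varepsilon$. The IRF $\beta=(\beta_0,\dots,\beta_{n-1})'\in\mathbb R^n$ is unrestricted, and $\varepsilon$ has mean zero and covariance matrix $\Sigma$. An *estimator* is a measurable function $\delta$ of $\hat\beta$, and $\mathrm{MSE}(\delta)=E\|\delta-\beta\|^2$. It *dominates* $\hat\beta$ over a class of error distributions if its MSE is at most $\operatorname{tr}(\Sigma)$ for every $\beta$ and every member of the class, and is sometimes smaller.

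For an orthogonal projection matrix $P$ and $\tau>0$, the projection shrinkage estimator studied by Plagborg-Møller (2016) is
$$\hat\beta_P(\tau)=\hat\beta-\min\Big\{\frac{\tau}{\|P\hat\beta\|^2},1\Big\}P\hat\beta.\tag{1}$$
Write $\rho(A)$ for the largest eigenvalue of $A$, and let $\kappa(A)=\operatorname{tr}(A)-2\rho(A)$. Under normality, (1) dominates $\hat\beta$ if $\tau<2\kappa(P\Sigma P)$. Without structure on $\Sigma$, no estimator tolerates more uncertainty than this condition allows.

**Proposition 1.** *Let $n\ge3$ and let the errors be normal. Then $\hat\beta$ can be dominated over $\{\Sigma: I_n\preceq\Sigma\preceq KI_n\}$ if and only if $K<n-1$.*

### 2.2 Uncorrelated pairs

An *uncorrelated pair* for a set $\mathcal S$ of covariance matrices is a pair of nonzero vectors $w_1,w_2$ with $w_1'\Sigma w_2=0$ for all $\Sigma\in\mathcal S$. Such a pair exists if two of the estimates come from independent samples, or if the errors at two distant horizons are uncorrelated.

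One also exists if the errors are stationary across horizons. Then $\Sigma$ is Toeplitz, so it commutes with reversing the order of the horizons. Any vector that is symmetric under reversal is therefore uncorrelated with any antisymmetric one.

Stationarity across horizons arises naturally. A local projection run on a common sample has the form $\hat\beta_h=\sum_ta_ty_{t+h}$, with the same weights $a_t$ at all horizons. Any stationary component of $y_t$ that is independent of the weights contributes an error that is stationary in $h$.

### 2.3 A smoother for stationary errors

Suppose $\Sigma=\Sigma_0+\Gamma$, where $\Sigma_0$ is the part of the covariance that the researcher has accounted for and $\Gamma$ is an unknown Toeplitz remainder. Choose a tolerance $K\ge1$ and a subspace $N$ of smooth IRFs, such as the quadratics.

1. Form the $n\times n$ antisymmetric matrix $J$ with $J_{hl}=2/\{\pi(h-l)\}$ if $h-l$ is odd, and $J_{hl}=0$ otherwise.
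2. Let $\mathcal E$ be the span of the eigenvectors of $J'J$ with eigenvalue at least $1-1/(36K^2)$. On $\mathcal E$, define $J_0=J(J'J)^{-1/2}$.
3. Let $P$ be the orthogonal projection onto
$$\mathcal E(N)=\{w\in\mathcal E:\ w\perp N,\ J_0w\perp N\}.\tag{2}$$
4. Report (1) with $\tau=\operatorname{tr}(P\Sigma_0)$.

The map $J_0$ approximately shifts the phase of every cycle by a quarter turn. It sends each $w\in\mathcal E(N)$ to an orthogonal vector that has nearly the same variance under every stationary process. Hence the unknown noise cannot concentrate in one direction of $\mathcal E(N)$, which is the case in which shrinkage fails.

## 3 Existence of a dominating estimator

I first show that an uncorrelated pair is sufficient for dominance. I then show that it is necessary in variance component models, and I draw two consequences.

### 3.1 One zero correlation is sufficient

The assumption restricts only three linear combinations of the errors.

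**Assumption 1.** *For a known $3\times n$ matrix $L$ and a known $K\ge1$, the vector $\xi=L\varepsilon$ satisfies*
$$I_3\preceq\operatorname{Var}(\xi)\preceq KI_3,\qquad \operatorname{Cov}(\xi_1,\xi_2)=0,\qquad E\|\xi\|^3\le K.$$

The error distribution is otherwise unknown, and it may depend on $\beta$.

**Theorem 1.** *There are a smooth bounded function $g:\mathbb R^3\to\mathbb R^3$ and a constant $c>0$, depending only on $L$ and $K$, such that for every $\beta$ and every error distribution satisfying Assumption 1,*
$$\mathrm{MSE}\big(\hat\beta-L'g(L\hat\beta)\big)\le\mathrm{MSE}(\hat\beta)-\frac{c}{1+\|L\beta\|^2}.$$

The theorem applies to any compact set of positive definite matrices that has an uncorrelated pair, provided $n\ge3$ and third moments are bounded. Take the pair as the first two rows of $L$, add a linearly independent third row, and rescale.

The idea is to let the second coordinate decide how much to shrink the first. The variance reduction from a correction $G$ is governed by $\operatorname{tr}(B\nabla G)$, where $B=\operatorname{Var}(\xi)$. For $G(x)=(x_1/x_2^2,0,0)'$ and $B_{12}=0$, this equals $B_{11}/x_2^2$, which is positive whatever the other entries are. This particular $G$ is far too large to use. The proof builds a correction of size $1/\|x\|$ that retains the positivity.

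**Corollary 1.** *Let $n\ge p+3$. Suppose $\Sigma=\Sigma_0+\Gamma$, where $\Sigma_0$ is known and positive definite, $\Gamma$ is an unknown positive semidefinite Toeplitz matrix with $\rho(\Gamma)\le K$, and $E\|\varepsilon\|^3\le K$. For every $K$, some estimator dominates $\hat\beta$ and leaves its least-squares fit by polynomials of degree below $p$ unchanged.*

### 3.2 Necessity in variance component models

Let $v_1,\dots,v_k$ span $\mathbb R^n$, and define
$$\mathcal S_K=\Big\{\sum_{j=1}^kc_jv_jv_j':\ 1\le c_j\le K\Big\},\qquad V=\sum_{j=1}^kv_jv_j'.$$
The vectors have the *complement property* if, whenever they are split into two groups, at least one group spans $\mathbb R^n$. For $K>1$, a pair is uncorrelated for $\mathcal S_K$ exactly when each $v_j$ is orthogonal to $w_1$ or to $w_2$. So an uncorrelated pair exists if and only if the complement property fails.

**Theorem 2.** *Let $n\ge3$ and let the errors be normal.*

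*(a) If the complement property fails, $\hat\beta$ can be dominated over $\mathcal S_K$ for every $K$.*

*(b) If it holds, there is a $K_0$ such that $\hat\beta$ cannot be dominated over $\mathcal S_K$ for any $K\ge K_0$. In fact, for such $K$, an estimator whose MSE never exceeds that of $\hat\beta$ under the $k$ matrices $V+(K-1)v_jv_j'$ equals $\hat\beta$ almost everywhere.*

### 3.3 Two consequences

**Autocorrelation versus heteroskedasticity.** Consider the distributed lag regression
$$y_t=\sum_{h=0}^{n-1}\beta_hx_{t-h}+u_t,\qquad t=1,\dots,T+n-1.$$
The shocks $x_1,\dots,x_T$ are nonrandom and not all zero, $x_t=0$ at other dates, and $Eu_t=0$. Let $\hat\beta$ be the least-squares estimator.

**Corollary 2.** *Let $n\ge3$.*

*(a) Suppose $u_t$ is covariance stationary, the eigenvalues of $\operatorname{Var}(u_1,\dots,u_{T+n-1})$ lie in $[1,K]$, and $E|u_t|^3\le K$. For every shock path and every $K$, a function of $\hat\beta$ dominates $\hat\beta$.*

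*(b) Suppose instead that the $u_t$ are independent normal with unknown variances in $[1,K]$, and $T\ge n$. For almost every shock path, no function of $\hat\beta$ dominates $\hat\beta$ once $K$ is large enough.*

Part (b) does not cover procedures that also use the regression residuals.

**Finitely many candidates.** Let $k(n)$ be the size of the smallest set of positive definite matrices over which a normal $\hat\beta$ cannot be dominated. Let $m(n)$ be the size of the smallest set of symmetric $n\times n$ matrices $A_j$ for which no nonzero $w_1,w_2$ satisfy $w_1'A_jw_2=0$ for all $j$. Wang & Xu (2019, Thm. 2.1 and Sec. 5) prove that $m(n)\ge2n-O(\log n)$, and that $m(n)=2n-1$ when $n-1$ is a power of two.

**Corollary 3.** *For $n\ge3$, $m(n)\le k(n)\le2n-1$. Hence $k(n)=2n-O(\log n)$, and $k(n)=2n-1$ when $n-1$ is a power of two.*

## 4 Smoothing with stationary errors

Theorem 1 concerns existence, and its constant $c$ is tiny when $K$ is large. Here I show that the smoother of Section 2.3 achieves large gains. I then show that its cost is asymptotically minimal within the class (1), over a range of $K$.

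### 4.1 Risk of the smoother

Let $\mathcal T(K)$ be the set of positive semidefinite matrices of the form
$$\Gamma_{hl}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{i\omega(h-l)}\,d\omega,\qquad f\text{ real and even},\quad |f|\le K.$$
It contains the covariance matrix of every stationary process with variance at most $K/(2n)$, however persistent. To see this, take $f(\omega)=\sum_{|j|<n}\gamma_je^{-i\omega j}$, where the $\gamma_j$ are the autocovariances.

**Assumption 2.** *$\hat\beta\sim N(\beta,\Sigma_0+\Gamma)$, where $\Sigma_0$ is known and positive definite, units are chosen so that $\rho(\Sigma_0)=1$, and $\Gamma\in\mathcal T(K)$ is unknown, with $K\ge1$.*

Define
$$d_0=2\Big\lceil\frac{2}{\pi^2}\log(4n)\log(24K)\Big\rceil .$$

**Theorem 3.** *Let Assumption 2 hold. Put $d=d_0+2\dim N$ and suppose $\operatorname{tr}(\Sigma_0)>d+5$. Let $P$ project onto (2), and let $t=\operatorname{tr}(P\Sigma_0)$. Then $n-\operatorname{rk}(P)\le d$. For every $\beta$ and $\Gamma$, the MSE of $\hat\beta_P(t)$ is strictly below that of $\hat\beta$, and*
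$$\mathrm{MSE}(\hat\beta_P(t))-\mathrm{MSE}(\hat\beta)\le5-\frac{t^2}{t+\operatorname{tr}(P\Gamma)+\|P\beta\|^2}.\tag{3}$$
*In particular, if $\Gamma=0$ then $\mathrm{MSE}(\hat\beta_P(t))\le d+5+\operatorname{dist}(\beta,N)^2$.*

For example, let $\Sigma_0=I_n$, fix $\dim N$, and let $\log K=o(n/\log n)$. If the IRF lies in $N$ and $\Sigma_0$ is correct, the smoother removes all but a vanishing fraction of the MSE. If a stationary component of size up to $K$ has been missed, it still dominates. By Proposition 1, a missed component of unrestricted form and size $n$ would rule out any dominating estimator.

The subspace $N$ need not be chosen in advance.

**Corollary 4.** *Let Assumption 2 hold with $\operatorname{tr}(\Sigma_0)>d_0+5$. Let $N_0\subset\dots\subset N_n$ be subspaces with $\dim N_j=j$. A blockwise version $\delta$ of the smoother has strictly lower MSE than $\hat\beta$ for every $\beta$ and $\Gamma$. When $\Gamma=0$,*
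$$\mathrm{MSE}(\delta)\le\min_{j}\{8j+\operatorname{dist}(\beta,N_j)^2\}+d_0+5\log_2n+16 .$$
*Suppose also that $\Sigma_0=I_n$, and that $N_j$ is spanned by eigenvectors for the $j$ smallest eigenvalues of $M'M$. Then the minimum is at most $32\inf_{\lambda\ge0}\mathrm{MSE}\big((I_n+\lambda M'M)^{-1}\hat\beta\big)$.*

When $M$ is the second difference matrix, the last expression is 32 times the MSE of Plagborg-Møller's smooth IRF estimator with the infeasible best smoothing parameter.

### 4.2 The cost of robustness

A robust projection must nearly annihilate the IRF of every first-order autoregression. These IRFs occupy about as many dimensions as Theorem 3 gives up.

**Theorem 4.** *Let Assumption 2 hold with $\Sigma_0=I_n$, $n\ge24$ and $K\ge n^5$. Put $\ell=\log(K/n^4)$. Suppose an estimator of the form (1) has MSE at most that of $\hat\beta$ for every $\beta$ and $\Gamma$. Then*
$$\|P(1,r,\dots,r^{n-1})'\|^2\le 2n^2/K\quad\text{for all } r\in[-1,1],\tag{4}$$
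*and*
$$n-\operatorname{rk}(P)\ge\frac4{\pi^2}\,\ell\log\frac{n}{2\ell}-2 .$$

Suppose $\Sigma_0=I_n$, $n\to\infty$, $\log K/\log n\to\infty$ and $\log\log K/\log n\to0$. Theorems 3 and 4 then show that the least number of unshrunk directions among dominating estimators of the form (1) is $(4/\pi^2+o(1))\log n\log K$.

## 5 Topics for future research

I have not determined the largest possible gain in Theorem 1. The construction is surely far from efficient. I also do not know whether the upper bound $K$ can be dropped under stationarity, or whether $k(n)=2n-1$ for every $n$.

Theorem 4 covers projection shrinkage only. Other estimators may pay a smaller price.

Local projections with lagged outcomes as controls are biased in finite samples, and their errors are generally not stationary across horizons. Section 4 describes them only to the extent that the normal approximation holds and the missed part of the covariance is stationary. An exact finite-sample theory for that case remains open.

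## A Technical appendix

### A.1 Notation

$A\preceq B$ means that $B-A$ is positive semidefinite. Write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The unit vectors are $e_i$, and $\mathcal B_r$ is the ball of radius $r$ about the origin. $\nabla G$ is the Jacobian matrix of a vector field $G$. Primes on vectors denote transposition without complex conjugation. The constant $C$ may change from line to line.

### A.2 Risk of projection shrinkage

Let the errors be normal, and put $y=P\hat\beta$ and $s=\|y\|^2$. By Stein's (1981) lemma, $\mathrm{MSE}(\hat\beta_P(\tau))-\mathrm{MSE}(\hat\beta)=E\Delta$, where
$$\Delta=\begin{cases}s-2\operatorname{tr}(P\Sigma)&\text{if } s\le\tau,\\[2pt] \big[\tau^2-2\tau\{\operatorname{tr}(P\Sigma)-2y'\Sigma y/s\}\big]/s&\text{if } s>\tau.\end{cases}\tag{5}$$
Thus $\Delta<0$ everywhere if $\tau<2\kappa(P\Sigma P)$.

Conversely, let $P\ne0$ and $\beta=Ru$, where $u$ is a top unit eigenvector of $P\Sigma P$. Since $R^2|\Delta|\le C(1+\|\varepsilon\|^2)$, dominated convergence gives $R^2E\Delta\to\tau^2-2\tau\kappa(P\Sigma P)$ as $R\to\infty$. So $\kappa(P\Sigma P)>0$ is necessary for the MSE never to exceed that of $\hat\beta$.

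### A.3 A differential inequality

**Lemma 1.** *Let $\mathcal S$ be a bounded set of positive definite matrices, and let the errors be normal. Suppose $\hat\beta-g(\hat\beta)$ has MSE at most $\operatorname{tr}(\Sigma)$ for all $\beta$ and all $\Sigma\in\mathcal S$. Then there is a smooth $b:\mathbb R^n\to\mathbb R^n$ with*
$$\|b(x)\|^2\le2\operatorname{tr}(\Sigma\nabla b(x))\quad\text{for all }x\in\mathbb R^n,\ \Sigma\in\mathcal S,\tag{6}$$
*such that $b\equiv0$ implies $g=0$ almost everywhere.*

*Proof.* The hypothesis gives $E\|g(\beta+\varepsilon)\|^2\le4\operatorname{tr}(\Sigma)$ and
$$E\|g(\beta+\varepsilon)\|^2\le2E[\varepsilon'g(\beta+\varepsilon)].$$
Fix $s>\sup_{\mathcal S}\rho(\Sigma)$. Replace $\beta$ by $x+\zeta$, where $\zeta\sim N(0,sI_n-\Sigma)$ is independent of $\varepsilon$, and average over $\zeta$.

The law of $Z=\varepsilon+\zeta$ is $N(0,sI_n)$, so $b(x)=Eg(x+Z)$ does not depend on $\Sigma$. It is smooth, with $\nabla b(x)=E[g(x+Z)Z']/s$. Since $E(\varepsilon\mid Z)=\Sigma Z/s$, we get $E[\varepsilon'g(x+Z)]=\operatorname{tr}(\Sigma\nabla b(x))$. Jensen's inequality now gives (6). The last claim is completeness of the normal location family. □

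## B Proofs

### B.1 Proof of Proposition 1

If $K<n-1$, then $\kappa(\Sigma)\ge n-1-K>0$ throughout the class. So (1) dominates with $P=I_n$ and small $\tau$.

If $K\ge n-1$, apply (6) at $x=ru$, $\|u\|=1$, with $\Sigma=I_n+(n-2)uu'$. Let $F(r)$ be the average of $u'b(ru)$ over the unit sphere. The averages of $u'(\nabla b)u$ and $\operatorname{tr}(\nabla b)$ are $F'$ and $F'+(n-1)F/r$. With $G=rF$, this gives
$$G^2/r^2\le\text{average of }\|b(ru)\|^2\le2(n-1)G'/r .$$
So $G$ is nondecreasing, starting from zero. If $G(r_0)>0$, then $1/G(r_0)\ge\int_{r_0}^\infty dr/\{2(n-1)r\}=\infty$, which is impossible. Hence $G\equiv0$ and $b\equiv0$. □

### B.2 Proof of Theorem 1

Let $B$ be any symmetric matrix with $I_3\preceq B\preceq KI_3$ and $B_{12}=0$. Write $\mathcal LG=\operatorname{tr}(B\nabla G)$.

**Step 1.** I construct a field $G$ on $\mathbb R^3\setminus\{0\}$ that does not depend on $B$, is homogeneous of degree $-1$, and satisfies $\mathcal LG\ge\|x\|^{-2}$.

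Write $u=x/\|x\|$. If $h$ is continuously differentiable, then on the unit sphere
$$\mathcal L\big(h(u)e_i/\|x\|\big)=(B\nabla h)_i-(Bu)_i\,(h+u'\nabla h).\tag{7}$$
Note that $|(Bu)_i|\le K$.

Put $a=1/(10K)$, $\gamma=a^2/4$ and $\lambda=9K/\gamma^2$. Let $f$ be smooth and odd, with $0\le f'\le1$, $f'=1$ on $[-a,a]$, and $f'=0$ outside $[-2a,2a]$. Then $|f|\le2a$. For a small $\nu>0$, define
$$m(s)=(s^2+\nu^2)^{-1/2},\qquad\sigma(s)=s\,m(s),\qquad A(s)=\operatorname{arsinh}(s/\nu).$$
Then $A'=m$, $\sigma'>0$, $|\sigma|\le1$ and $|s\sigma'(s)|\le1$. Below, $f$ is evaluated at $u_1$, and $m,\sigma,A$ are evaluated at $u_2$. Let $q=(a^2-u_1^2-|u_2|)_+$, and let $G=G_1+G_2+G_3+G_4$, where
$$G_1=\frac{fm}{\|x\|}e_1,\qquad G_2=\frac{\sigma}{\|x\|}e_2,\qquad G_3=-\frac{q^2A}{\|x\|}e_2,\qquad G_4=\nabla\cosh(\lambda u_3).$$
I bound each term on the unit sphere. Let $\chi$ be the indicator of $|u_1|\le a$.

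Since $B_{12}=0$, formula (7) gives
$$\mathcal LG_1=f'm\{B_{11}-u_1(Bu)_1\}-f\sigma'(Bu)_1\ge0.8\,m\chi-0.2\,\sigma',$$
$$\mathcal LG_2=B_{22}\sigma'-(Bu)_2(\sigma+u_2\sigma')\ge\sigma'-2K .$$

The function $h=-q^2A$ has partial derivatives $\partial_1h=4u_1qA$ and $\partial_2h=2q|A|-q^2m$, both of which are Lipschitz. Therefore
$$\mathcal LG_3=\{B_{22}-u_2(Bu)_2\}(2q|A|-q^2m)-(Bu)_2\,qA\,(4u_1^2-q).$$
Where $q>0$, we have $|u_1|\le a$, $|u_2|\le a^2$ and $q\le a^2$. So the term in braces lies in $[0.99,2K]$, and $K|4u_1^2-q|\le0.04$. Hence $\mathcal LG_3\ge q|A|-0.1\,m\chi$, and
$$\mathcal L(G_1+G_2+G_3)\ge0.7\,m\chi+q|A|-2K.\tag{8}$$

As a function of $x$, $u_3$ has squared gradient norm $u_1^2+u_2^2$ on the sphere. Its Hessian there is $-e_3u'-ue_3'-u_3I_3+3u_3uu'$, whose trace against $B$ is at most $8K$ in absolute value. Thus
$$\mathcal LG_4\ge\lambda\cosh(\lambda u_3)\{\lambda(u_1^2+u_2^2)-8K\}.\tag{9}$$

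If $u_1^2+u_2^2\ge\gamma^2$, then (8) and (9) give $\mathcal LG\ge\lambda K-2K\ge1$. Otherwise $\chi=1$ and $q\ge a^2/2$, so
$$\mathcal LG\ge0.7\,m+a^2|A|/2-2K-8K\lambda\cosh\lambda .$$
If $|u_2|\le\sqrt\nu$, then $m\ge(\nu+\nu^2)^{-1/2}$. If not, then $|A|\ge\operatorname{arsinh}(\nu^{-1/2})$. Both bounds diverge as $\nu\to0$. So $\mathcal LG\ge1$ on the whole sphere for some $\nu$ depending only on $K$, and homogeneity completes the step.

**Step 2.** The field $G$ has a locally Lipschitz Jacobian away from the origin, and $\|\nabla^jG\|\le C\|x\|^{-1-j}$ almost everywhere for $j=0,1,2$. In $\mathbb R^3$, both $G$ and $\nabla G$ are therefore locally integrable, and $\nabla G$ is the weak derivative of $G$.

Let $\bar G$ be the convolution of $G$ with a smooth probability density supported in $\mathcal B_1$. For $R\ge1$, put $g_R(x)=\bar G(x/R)/R$. Then
$$\mathcal Lg_R\ge(R+\|x\|)^{-2},\qquad\|\nabla^jg_R\|\le C(R+\|x\|)^{-1-j},\quad j=0,1,2,\tag{10}$$
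where $C$ does not depend on $R$.

**Step 3.** The rest is the expansion used by Stein (1956) and Brown (1966). Let $\mu=L\beta$, $D=R+\|\mu\|$, and
$$r(\xi)=g_R(\mu+\xi)-g_R(\mu)-\nabla g_R(\mu)\xi .$$
If $\|\xi\|\le D/2$, Taylor's theorem gives $\|r\|\le C\|\xi\|^2/D^3$. Otherwise $\|r\|\le C/R+C\|\xi\|/D^2$. In both cases $\|r\|\le C\|\xi\|^2/(RD^2)$. Taking $B=\operatorname{Var}(\xi)$ and using $E\xi=0$,
$$E[\xi'g_R(\mu+\xi)]=\mathcal Lg_R(\mu)+E[\xi'r(\xi)]\ge(1-CK/R)/D^2 .$$
Fix $R$ so that this is at least $1/(2D^2)$.

By (10), $\|g_R(\mu+\xi)\|\le C(1+\|\xi\|/R)/D$. Hence $E\|L'g_R(\mu+\xi)\|^2\le C_1/D^2$ for some $C_1$. With $g=g_R/(2C_1)$, the change in MSE is
$$-2E[\xi'g(\mu+\xi)]+E\|L'g(\mu+\xi)\|^2\le-\frac1{4C_1D^2}.$$
Finally, $D^2\le2R^2(1+\|\mu\|^2)$. □

### B.3 Proof of Theorem 2

Part (a) follows from Theorem 1. For part (b), rescale so that all $\|v_j\|\le1$, and take $b$ from Lemma 1. Put
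$$D_j=v_j'(\nabla b)v_j,\qquad S=\sum_jD_j=\operatorname{tr}(V\nabla b).$$
Inequality (6) reads $\|b\|^2\le2\{S+(K-1)D_j\}$. Averaging over $j$ gives $S\ge0$ and $\|b\|^2\le2KS$. So
$$S\ge0,\qquad(D_j)_-\le F:=S/(K-1)\quad\text{for all }j.\tag{11}$$
Let $\mathcal A(R)$ be the average of $\|b\|$ over $\mathcal B_R$. I show that $\mathcal A$ must decay like $1/R$, and that it cannot do so unless $b\equiv0$.

**Step 1.** For smooth compactly supported $\psi$, integration by parts gives
$$\int\psi^2\|b\|^2\le2K\int\psi^2S=-4K\int\psi\,b'V\nabla\psi .$$
By Cauchy-Schwarz, $\int\psi^2\|b\|^2\le16K^2\int\|V\nabla\psi\|^2$. Take $\psi=1$ on $\mathcal B_R$, supported in $\mathcal B_{2R}$, with $\|\nabla\psi\|\le2/R$. Then
$$\mathcal A(R)\le C_K/R\quad\text{for all }R>0.\tag{12}$$

**Step 2.** In this step, constants depend only on $v_1,\dots,v_k$. Define the positive operators
$$T_j\phi(x)=\int_{-1}^1\phi(x+tv_j)\,dt .$$
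The function $z(t)=v_j'b(x+tv_j)$ has derivative $D_j(x+tv_j)$. For $s\in[0,1]$, (11) therefore gives
$$z(-s)-\int_{-1}^0F(x+tv_j)\,dt\le z(0)\le z(s)+\int_0^1F(x+tv_j)\,dt .$$
Averaging over $s$ yields $|v_j'b|\le T_j(\|b\|+F)$.

Let $U$ be a proper subspace spanned by some of the $v_j$, possibly $\{0\}$. By the complement property, the $v_j$ outside $U$ span $\mathbb R^n$. There are finitely many such $U$, so
$$\|b\|\le C\sum_{j:\,v_j\notin U}|v_j'b|\le C\sum_{j:\,v_j\notin U}T_j(\|b\|+F).\tag{13}$$
Start with $U=\{0\}$. In each resulting term $T_{j_1}\cdots T_{j_l}\|b\|$ with $l<n$, substitute (13) with $U=\operatorname{span}(v_{j_1},\dots,v_{j_l})$. This ends with
$$\|b\|\le C\sum T_{j_1}\cdots T_{j_n}\|b\|+C\sum_{l=1}^n\sum T_{j_1}\cdots T_{j_l}F,$$
where the sums run over linearly independent tuples.

In the first sum each tuple is a basis. A change of variables thus bounds each term by $C\int_{\mathcal B_{n+1}}\|b\|$ at every point of $\mathcal B_1$. Integrating over $\mathcal B_r$ with $r\le1$,
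$$\int_{\mathcal B_r}\|b\|\le Cr^n\int_{\mathcal B_{n+1}}\|b\|+C\int_{\mathcal B_{n+1}}F .$$
Now take $\psi\ge0$ equal to one on $\mathcal B_{n+1}$ and supported in $\mathcal B_{n+2}$. Since $S\ge0$,
$$\int_{\mathcal B_{n+1}}S\le\int\psi S=-\int b'V\nabla\psi\le C\int_{\mathcal B_{n+2}}\|b\| .$$
Combining the last two displays,
$$\mathcal A(r)\le C_2\Big(1+\frac{r^{-n}}{K-1}\Big)\mathcal A(n+2).\tag{14}$$

**Step 3.** Choose $r\le1$ so that $\Lambda=(n+2)/r$ exceeds $2C_2$, and let $K_0=1+r^{-n}$. Step 2 used only (11), which also holds for every dilation $x\mapsto b(Rx)$. So for $K\ge K_0$, (14) gives $\mathcal A(R)\le2C_2\mathcal A(\Lambda R)$ for all $R>0$. Iterating $l$ times and using (12),
$$\mathcal A(R)\le(2C_2/\Lambda)^l\,C_K/R\to0\quad\text{as }l\to\infty .$$
Hence $b\equiv0$, and Lemma 1 completes the proof. □

### B.4 Proofs of Corollaries 1–3

**Corollary 1.** The orthogonal polynomials on $\{0,\dots,n-1\}$ are alternately symmetric and antisymmetric under reversal. Let $w_2$ be the one of degree $p+1$. In the span of those of degrees $p$ and $p+2$, choose $w_1\ne0$ with $w_1'\Sigma_0w_2=0$. Then $w_1'\Gamma w_2=0$ as well. Complete $w_1,w_2$ to a basis of the span of the three polynomials, and use this basis, rescaled, as the rows of $L$. Theorem 1 applies, and its correction is orthogonal to all polynomials of degree below $p$. □

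**Corollary 2.** Let $X$ be the design matrix, which has full column rank. In (a), the vector $X'X(\hat\beta-\beta)$ has entries $\sum_{t=1}^Tx_tu_{t+h}$, so its covariance matrix is Toeplitz. Multiplying a symmetric and an antisymmetric vector by $X'X$ gives an uncorrelated pair, and Theorem 1 applies.

In (b), the covariance matrices form the set $\mathcal S_K$ with $v_t=(X'X)^{-1}X_t$, where $X_t'$ is row $t$ of $X$. There are at least $2n-1$ rows, so the complement property holds if every $n$ of them are linearly independent.

Take rows $t_0<\dots<t_{n-1}$. Their determinant contains the term $\prod_ix_{t_i-i}$, and all its indices lie in $\{1,\dots,T\}$. Substitute $x_t=z^{t^2}$. By the rearrangement inequality, this term is the only one of lowest degree in $z$. So the determinant is a nonzero polynomial in the shocks, and it vanishes only on a null set. Now apply Theorem 2(b). □

**Corollary 3.** Any set of fewer than $m(n)$ positive definite matrices has an uncorrelated pair, so Theorem 1 applies to it. Any $2n-1$ vectors in general position have the complement property, so Theorem 2(b) gives the upper bound. □

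### B.5 Proof of Theorem 3

Put $\eta=1/(36K^2)$. Let $H$ be the unitary operator on $\ell^2(\mathbb Z)$ with Fourier multiplier $-i\operatorname{sgn}(\omega)$. Regard $\mathbb R^n$ as the sequences supported on $\{0,\dots,n-1\}$. Then $J$ is the compression of $H$ to $\mathbb R^n$.

**Step 1.** Let $\lambda_j$ be the eigenvalues of the $n\times n$ prolate matrix with entries $\sin\{\pi(h-l)/2\}/\{\pi(h-l)\}$ and diagonal $1/2$. Theorem 1 of Karnik et al. (2021) states that, for $\epsilon\in(0,1/2)$,
$$\#\{j:\epsilon<\lambda_j<1-\epsilon\}\le2\Big\lceil\frac1{\pi^2}\log(4n)\log\frac4{\epsilon(1-\epsilon)}\Big\rceil .$$
Conjugating the prolate matrix by $\operatorname{diag}(i^h)$ gives $(I_n+iJ)/2$. So $J'J=(iJ)^2$ has eigenvalues $1-4\lambda_j(1-\lambda_j)$. Taking $\epsilon(1-\epsilon)=\eta/4$ shows that $n-\dim\mathcal E\le d_0$. Definition (2) imposes at most $2\dim N$ further restrictions, so $n-\operatorname{rk}(P)\le d$. It follows that $t\ge\operatorname{tr}(\Sigma_0)-d>5$.

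Since $J$ commutes with $J'J$, the map $J_0$ sends $\mathcal E$ to itself. It is antisymmetric and orthogonal, so $J_0^2=-I$. Hence $\mathcal E(N)$ is invariant under $J_0$.

**Step 2.** This step and the next use only that $P$ projects onto a $J_0$-invariant subspace of $\mathcal E$ and that $t>5$.

Let $w$ be a top unit eigenvector of $P\Gamma P$ in the range of $P$. Then $J_0w$ is a unit vector in that range, and it is orthogonal to $w$. Moreover,
$$\langle Hw,J_0w\rangle=\langle Jw,J_0w\rangle=w'(J'J)^{1/2}w\ge1-\eta,$$
so $\|Hw-J_0w\|\le\sqrt{2\eta}$.

The matrix $\Gamma$ is the compression of the operator $C_f$ with Fourier multiplier $f$. This operator commutes with $H$ and has norm at most $K$. Thus $w'\Gamma w=\langle Hw,C_fHw\rangle$, and
$$|w'\Gamma w-(J_0w)'\Gamma(J_0w)|\le2K\sqrt{2\eta}<1/2 .$$
Because $\Gamma$ is positive semidefinite,
$$\operatorname{tr}(P\Gamma P)\ge w'\Gamma w+(J_0w)'\Gamma(J_0w)\ge2\rho(P\Gamma P)-1/2 .$$
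Since $\rho$ is subadditive and $\rho(\Sigma_0)=1$, we conclude that $\kappa(P\Sigma P)\ge t-5/2$.

**Step 3.** Use (5) with $\tau=t$. For $s\le t$, $\Delta\le s-2t<0$. For $s>t$, $\Delta\le-t(t-5)/s<0$. This proves strict dominance.

These bounds also give $\Delta\le5+\phi(s)$, where $\phi(s)=s-2t$ for $s\le t$ and $\phi(s)=-t^2/s$ otherwise. The function $\phi$ is concave, and $Es=t+\operatorname{tr}(P\Gamma)+\|P\beta\|^2$. Jensen's inequality yields (3).

When $\Gamma=0$, (3) shows that the MSE within the range of $P$ is at most
$$5+t-\frac{t^2}{t+\|P\beta\|^2}\le5+\min\{t,\|P\beta\|^2\}.\tag{15}$$
For the projection onto (2), the remaining directions contribute at most $d$, and $\|P\beta\|\le\operatorname{dist}(\beta,N)$. □

### B.6 Proof of Corollary 4

Let $P_j$ project onto $\mathcal E(N_j)$, and put $t(j)=\operatorname{tr}\{(P_0-P_j)\Sigma_0\}$. This function rises from $t(0)=0$ to $t(n)>5$ in steps of at most 2.

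For each integer $l\ge0$ with $16\cdot2^l\le t(n)$, place a cut at the first $j$ with $t(j)\ge8\cdot2^l$. Also place cuts at $0$ and $n$. Consecutive cuts $j<j'$ define a block $Q=P_j-P_{j'}$. There are at most $\log_2n$ blocks. They are mutually orthogonal and $J_0$-invariant, and each has $\operatorname{tr}(Q\Sigma_0)>5$.

Let $\delta$ apply the correction in (1) to every block, with $\tau=\operatorname{tr}(Q\Sigma_0)$. The changes in MSE add across blocks, so Steps 2–3 of Appendix B.5 give strict dominance.

Now let $\Gamma=0$. Fix $j$, and let $j'$ be the first cut with $j'\ge j$. By construction, $t(j')\le4t(j)+16\le8j+16$. The blocks after $j'$ are orthogonal to $N_j$, so their terms $\|Q\beta\|^2$ sum to at most $\operatorname{dist}(\beta,N_j)^2$. Sum (15) over the blocks, and add $d_0$ for the directions outside $\mathcal E$. This gives the stated bound.

For the last claim, let $\theta_i$ be the coordinates of $\beta$ in the ordered eigenbasis of $M'M$. The penalized estimator has MSE $\sum_i\{(1-s_i)^2+s_i^2\theta_i^2\}$ for some nondecreasing $s_i\in[0,1]$. With $j=\#\{i:s_i<1/2\}$, this is at least $\{j+\operatorname{dist}(\beta,N_j)^2\}/4$. □

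### B.7 Proof of Theorem 4

**Step 1.** For $z=e^{i\omega}$, let $v(z)=(1,z,\dots,z^{n-1})'$ and
$$\Gamma_{hl}=\frac{K}{2n}\cos\{\omega(h-l)\}.$$
Then $\Gamma\in\mathcal T(K)$. Write $Pv(z)=\alpha_1+i\alpha_2$ with real $\alpha_1,\alpha_2$, so that $P\Gamma P=(K/2n)(\alpha_1\alpha_1'+\alpha_2\alpha_2')$. The two eigenvalues of the Gram matrix of $\alpha_1,\alpha_2$ differ by $|v(z)'Pv(z)|$. If $P\neq 0$, Appendix A.2 therefore gives
$$0<\kappa(P\Sigma P)=\operatorname{rk}(P)-2-\frac K{2n}|v(z)'Pv(z)| .$$
So the polynomial $v(z)'Pv(z)$ is bounded by $2n^2/K$ on the unit circle, and this is trivially true if $P=0$. By the maximum modulus principle, the bound holds on $[-1,1]$, which is (4). The reversed polynomial has the same modulus on the circle, so (4) also holds for the vectors $(r^{n-1},\dots,r,1)'$.

**Step 2.** The rank bound is trivial unless $2\ell<n$, so assume this. Note that $\ell\ge\log n>\pi$. Put
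$$\epsilon=\frac{\pi^2}{2\ell},\qquad s_*=\frac12\log\frac n{2\ell}.$$
For each integer $j$ with $|j\epsilon|\le s_*$, define $a_j=\operatorname{sech}(j\epsilon)\,v(\tanh(j\epsilon))$. If there are $q$ such integers, then $|q-2s_*/\epsilon|\le1$. Using $x\log(n/x)\le n/e$, we get
$$\frac4{\pi^2}\,\ell\log\frac n{2\ell}-2\le2q\le n .$$

If the $a_j$ were continued to infinite geometric sequences, their Gram matrix $\Omega$ would have entries $\operatorname{sech}\{(j-j')\epsilon\}$. By Poisson summation, the symbol of this Toeplitz matrix at $\omega\in[-\pi,\pi]$ is
$$\frac\pi\epsilon\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi l)}{2\epsilon}\ge\frac{2\ell}\pi\operatorname{sech}\ell\ge2e^{-\ell}.$$
Hence $\Omega\succeq2e^{-\ell}I_q$.

Now consider the $2q$ vectors consisting of the $a_j$ and their reversals. All the ratios satisfy $|\tanh(j\epsilon)|\le\tanh s_*\le e^{-4\ell/n}$. So each entry of their Gram matrix differs from the corresponding entry of $\operatorname{diag}(\Omega,\Omega)$ by at most $n(\tanh s_*)^{n-1}\le ne^{-3\ell}$. The difference has operator norm at most $n^2e^{-3\ell}\le e^{-\ell}$. Thus every combination $y$ of these vectors with a unit coefficient vector has $\|y\|^2\ge e^{-\ell}$.

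**Step 3.** If $2q>n-\operatorname{rk}(P)$, some such combination satisfies $y=Py$. By Step 1 and Cauchy-Schwarz,
$$e^{-\ell}\le\|Py\|^2\le2q\cdot\frac{2n^2}K\le\frac{2e^{-\ell}}n,$$
a contradiction. Hence $n-\operatorname{rk}(P)\ge2q$. □
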